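# Exact survivability conditions for delayed supply networks under moving demand shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the location of a demand shock is unknown, stock must be shipped before one knows where it will be needed. We determine exactly which inventories withstand such a shock for a prescribed time under some causal policy. The network carries one commodity and has arbitrary topology, fixed delays, fixed link and production capacities, and unlimited storage. The shock has a bounded total rate and may split and move freely among all $N$ nodes. For given goods in transit, the survivable inventories form the interior of a contrapolymatroid defined by a static linear program. For rational data and piecewise constant flow histories, this gives polynomial-time algorithms for testing survivability and minimizing quadratic holding costs. We also prove that stock, on hand and in transit, that passes all $N$ single-node stress tests survives every moving shock once it is multiplied by $1+\frac12\log_2N$. This factor is optimal whenever $N$ is a power of two.

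## I. Introduction

Firms hold inventory in order to keep serving customers when demand outruns supply. The protection it gives is often measured by the time-to-survive [1], which is computed by fixing a disruption and optimizing the response to it. Such a stress test lets the planner know the whole scenario. A real controller may instead commit goods to a slow link and then see the shortage appear elsewhere.

In control theory, the states from which a causal controller can enforce constraints are given by a backward recursion on sets [2]. With delays in continuous time, these sets are infinite-dimensional. For distribution networks with bounded demand, Blanchini et al. gave conditions for indefinite constraint satisfaction, using cuts and submodularity in the delay-free case [3] and later allowing delays [4]. Giordano et al. [5] recently studied shocks that exceed production capacity, for which only finite survival is possible. They found necessary and sufficient inventory conditions for a serial chain with stock-dependent release rates, under a constant shock and one fixed policy. They left other policies and topologies open.

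For general networks, the closest exact result is Klinz's submodular feasibility criterion for transshipments over time [6], [7], in which all demands are known beforehand. Robust maximum flows over time allow links to fail or slow down, and are NP-hard in general [8]. Foussoul and Goyal [9] place stock against sequentially revealed demand on a metric, where distance is a shipping cost, and obtain a polylogarithmic approximation. To our knowledge, no earlier result explicitly describes the survivable states of a general delayed network under a shock that can move.

This paper makes two main contributions, both for fixed capacities and a shock whose total rate is bounded but whose location is unrestricted. First, we characterize the states that guarantee a prescribed exit time, over all causal policies (Theorem 1). The key observation is that the backward recursion acts on cut inequalities by Dilworth truncation, and so preserves supermodularity. This structure also makes inventory selection tractable (Theorem 2). Second, we show that stress tests understate the required stock by a factor of at most $1+\frac12\log_2N$, which is sharp for $N=2^k$ (Theorem 3). For release limits and unequally exposed nodes we obtain only bounds (Section V).

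## II. Modeling

We consider a directed graph $(V,E)$ without loops and with $N$ nodes. The links entering and leaving $C\subseteq V$ are denoted by $E^-(C)$ and $E^+(C)$. We write $z(C)=\sum_{i\in C}z_i$ and $s^+=\max\{s,0\}$, and $\mathbf 1_C$ is the indicator vector of $C$.

Link $e$ has delay $\tau_e\ge0$ and capacity $c_e\in[0,\infty]$. The inventories obey

$$
\dot x_i(t)=u_i(t)-d_i(t)+\sum_{e\in E^-(i)}f_e(t-\tau_e)-\sum_{e\in E^+(i)}f_e(t), \tag{1}
$$

where the production rates $u_i(t)\in[0,\bar u_i]$, with $\bar u_i<\infty$, and the flows $f_e(t)\in[0,c_e]$ are locally integrable controls. The demand is measurable and takes values in

$$
\mathcal D=\Big\{d\in\mathbb R_{\ge0}^V:\ \sum_{i}(d_i-\bar d_i)^+\le\Delta\Big\}, \tag{2}
$$

with $\bar d\ge0$ and $\Delta\ge0$. Thus an excess of total rate $\Delta$ may be redistributed among the nodes at every instant. A shock concentrated at node $v$ is denoted by $d^v=\bar d+\Delta\mathbf 1_v$. We do not assume that production can meet even $\bar d$.

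The initial inventories and the flow histories $\eta_e$ on $[-\tau_e,0)$ affect (1) only through the *supply profile*

$$
a_i(t)=x_i(0)+\alpha_i(t),\qquad \alpha_i(t)=\sum_{e\in E^-(i)}\int_0^{\min\{t,\tau_e\}}\eta_e(s-\tau_e)\,\mathrm ds .
$$

Indeed, $x_i(t)$ equals $a_i(t)$ plus the integral over $[0,t]$ of the right-hand side of (1), taken with $f=0$ at negative times. We use this as the definition of the trajectory. We allow any continuous, nonnegative, nondecreasing $a_i$, which also covers deliveries contracted in advance.

A *causal policy* assigns controls to every demand, in such a way that demands agreeing on $[0,t]$ receive controls agreeing almost everywhere on $[0,t]$. The *exit time* is $T_{\rm exit}=\inf\{t\ge0:\min_ix_i(t)\le0\}$. Given $T>0$, a profile is *$T$-survivable* if some causal policy achieves $T_{\rm exit}>T$ for every demand.

Our goals are (i) to characterize the $T$-survivable profiles, and (ii) to use this characterization to select inventories and to assess stress tests.

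## III. Exit time characterization

Section III-A introduces a static linear program, and Section III-B turns its dual solutions into moving shocks. Section III-C studies a sampled version of (1), which provides the controller. The two sides are matched in Section III-D.

### A. A static linear program

For nonempty $C\subseteq V$, the largest rate at which demand in $C$ can exceed its production capacity is

$$
b(C)=\Delta+\bar d(C)-\bar u(C).
$$

We set $b(\varnothing)=0$. Note that

$$
b(C)+b(C')=b(C\cup C')+b(C\cap C')\quad\text{if }C\cap C'\ne\varnothing. \tag{3}
$$

For a vector of deadlines $\theta\in\mathbb R^V_{\ge0}$, define

$$
\begin{aligned}
\Phi(\theta)=\min_{0\le y\le c,\ r\ge0}\ \ &\sum_e\tau_ey_e+\sum_i\theta_ir_i\\
\text{s.t.}\ \ &y(E^-(C))+r(C)\ge b(C)\quad\text{for all }C\subseteq V.
\end{aligned}\tag{4}
$$

Here $y_e$ is a rate reserved on link $e$, and $r_i$ is a rate drawn from stock at node $i$ until time $\theta_i$.

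Let $B=\Delta+\bar d(V)$. Truncating all variables at $B$ preserves feasibility. Hence $\Phi$ is continuous, and it is unchanged if each $c_e$ is replaced by $\min\{c_e,B\}$. It is also nondecreasing, with $\Phi(0)=0$.

By Gale's theorem [10], a static flow $0\le g\le y$ with net inflow at least $q_i$ at every node exists if and only if $y(E^-(C))\ge q(C)$ for all $C$. Thus the cut constraints in (4) hold if and only if every $d\in\mathcal D$ admits a flow $g=g(d)$ with

$$
0\le g\le y,\qquad g(E^-(i))-g(E^+(i))\ge d_i-\bar u_i-r_i\quad(i\in V). \tag{5}
$$

It is enough to require (5) for the $N$ demands $d^v$, so (4) has a formulation of polynomial size.

For weights $w_C\ge0$ on the nonempty subsets of $V$, put

$$
\vartheta_i(w)=\sum_{C\ni i}w_C,\qquad \ell_e(w)=\sum_{C:\,e\in E^-(C)}w_C,
$$

$$
J(w)=\sum_Cw_Cb(C)-\sum_ec_e\big(\ell_e(w)-\tau_e\big)^+,
$$

with $\infty\cdot0=0$. We call $w$ *laminar* if any two sets of positive weight are nested or disjoint. The next statement is the standard uncrossing argument for directed cuts [11].

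**Proposition 1.** *We have $\Phi(\theta)=\max\{J(w):w\ge0,\ \vartheta(w)\le\theta\}$, and the maximum is attained by a laminar $w$.*

*Proof.* The equality is linear programming duality. Among the maximizers, which form a compact set, choose one that maximizes $\sum_Cw_C|C|^2$. Suppose that $C$ and $C'$ have positive weights, intersect, and are not nested. Move a small equal weight from each of them to $C\cup C'$ and $C\cap C'$. This preserves $\vartheta$, preserves $\sum_C w_Cb(C)$ by (3), and increases no $\ell_e$. It strictly increases $\sum_C w_C|C|^2$, a contradiction. ∎

If a laminar $w$ is supported on subsets of $S$, we add $S$ and its singletons to the support, with zero weight where necessary. We call the resulting family the *tree* of $w$. Its root is $S$, and every member other than a singleton is partitioned by its children.

### B. Effect of a moving shock

Fix a trajectory. The stock committed to node $i$ at time $t$ and available by time $t+s$ is

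$$
\begin{aligned}
a_i^t(s)={}&a_i(t+s)+\int_0^t\Big(u_i-d_i-\sum_{e\in E^+(i)}f_e\Big)\\
&+\sum_{e\in E^-(i)}\int_0^{\min\{t,\,(t+s-\tau_e)^+\}}f_e .
\end{aligned}
$$

In particular, $a_i^0=a_i$ and $a_i^t(0)=x_i(t)$. For $w$ supported on subsets of $C$, with $J(w)$ finite, define the *slack*

$$
\sigma_t(C,w)=\sum_{i\in C}a_i^t(\vartheta_i(w))-J(w).
$$

We write $w|_{C'}$ for the restriction of $w$ to subsets of $C'$.

**Proposition 2.** *The following hold for any controls.*

*(a) If $C_1,\dots,C_k$ partition $C$ and every set of positive weight lies in one part, then $\sigma_t(C,w)=\sum_j\sigma_t(C_j,w|_{C_j})$.*

*(b) Let $s=w_C$, and let $w'$ be $w$ with $w_C$ set to zero. If the demand on $(t,t+s]$ is $d^v$ for some $v\in C$, then $\sigma_{t+s}(C,w')\le\sigma_t(C,w)$.*

*Proof.* Statement (a) holds because $\ell_e(w)$ involves only sets containing the head of $e$, and these lie in a single part.

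For (b), each $i\in C$ keeps the same deadline, since $t+s+\vartheta_i(w')=t+\vartheta_i(w)$. During $[t,t+s]$, production and demand lower the committed stock of $C$ by at least $s\,b(C)$. A shipment with tail in $C$ cannot raise it.

Consider a link $e$ entering $C$ at node $i$. Then $\ell_e(w)=\vartheta_i(w)$ and $\ell_e(w')=\vartheta_i(w)-s$. Only shipments sent by time $t+\vartheta_i(w)-\tau_e$ meet the deadline, so this link adds at most

$$
c_e\min\{s,(\vartheta_i(w)-\tau_e)^+\}=c_e(\ell_e(w)-\tau_e)^+-c_e(\ell_e(w')-\tau_e)^+ .
$$

All other links have $\ell_e(w')=\ell_e(w)$. Hence the committed stock falls by at least $J(w)-J(w')$. ∎

### C. Sampled dynamics

In this subsection we replace $c_e$ by $\min\{c_e,B\}$, which only restricts the controller. Let

$$
\delta=T/n,\qquad \lambda_e=\lceil\tau_e/\delta\rceil+1,\qquad \gamma=B(N+|E|).
$$

We define a game with $n$ periods. With $m$ periods left, its state is a real vector $z$ indexed by $\Omega_m=V\times\{0,\dots,m\}$. The entry $z_{i,0}$ is stock on hand, and $z_{i,j}$ is due after $j$ periods. Each period has three steps.

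1. For every link $e=(i,i')$ with $\lambda_e\le m$, the controller moves an amount $F_e\in[0,\delta c_e]$ from $(i,0)$ to $(i',\lambda_e)$.
2. The contents of every $(i,j)$ move to $\phi(i,j)=(i,(j-1)^+)\in\Omega_{m-1}$.
3. An opponent chooses $d\in\mathcal D$, and $\delta(\bar u_i-d_i)$ is added to each $z_{i,0}$.

Let $K_m$ be the set of states from which the controller can ensure $z_{i,0}\ge0$ for all $i$, both now and at the end of each remaining period.

For a finite set $\Omega$ and a function $p:2^\Omega\to\mathbb R\cup\{-\infty\}$ with $p(\varnothing)=0$ and $p(\Omega)$ finite, let

$$
Q(p)=\{z\in\mathbb R^\Omega: z(A)\ge p(A)\text{ for all }A\subseteq\Omega\}.
$$

The function $p$ is *supermodular* if $p(A)+p(A')\le p(A\cup A')+p(A\cap A')$ for all $A,A'$. We use two classical facts [12, Sec. 2.3].

- **(F1)** If $p$ is finite and supermodular, then $\min_{z\in Q(p)}z(A)=p(A)$ for every $A$. Every componentwise minimal point of $Q(p)$ satisfies $z(\Omega)=p(\Omega)$.
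- **(F2)** Suppose the supermodular inequality holds whenever $A\cap A'\ne\varnothing$. Let $\hat p(A)$ be the maximum of $\sum_jp(A_j)$ over partitions of $A$. This *Dilworth truncation* $\hat p$ is supermodular, and $Q(\hat p)=Q(p)$.

Raising a supermodular function on singletons preserves the hypothesis of (F2), because a singleton is contained in every set that it intersects. Hence (F2) can be used to impose nonnegativity on any chosen coordinates.

We call $A\subseteq\Omega_m$ a *lower set* if $(i,j)\in A$ implies $(i,j')\in A$ for all $j'\le j$. We write $A^0=\{i:(i,0)\in A\}$.

**Proposition 3.** *For every $m$, $K_m=Q(p_m)$ for a supermodular function $p_m$ that is finite only on lower sets.*

*Proof.* For $m=0$, take $p_0=0$. Assume the claim for $m-1$. We go backward through the three steps and show that each preserves the stated form. At each stage, $p$ denotes the current function.

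*Step 3.* A state is taken into $Q(p)$ by every $d\in\mathcal D$ if and only if $z(A)\ge p(A)+\delta\,b(A^0)$ for all $A$. If two lower sets intersect, so do their sets $A^0$. By (3), the right-hand side satisfies the hypothesis of (F2), and we replace it by its truncation. Unions of lower sets are lower sets, so the truncation is finite only on lower sets.

*Step 2.* The preimage of $Q(p)$ is $Q(p')$, where $p'(\phi^{-1}(A))=p(A)$ and $p'=-\infty$ on all other sets. The map $\phi^{-1}$ preserves unions, intersections and lower sets.

*Step 1.* We treat one link at a time. Suppose it moves $F\in[0,\delta c_e]$ from coordinate $\xi$ to coordinate $\zeta$. Let $q(A)=-\delta c_e$ if $\zeta\in A$ and $\xi\notin A$, and let $q(A)=0$ otherwise. This function is supermodular. We claim that the states that can be moved into $Q(p)$ form $Q(p+q)$.

Such states clearly belong to $Q(p+q)$. Conversely, given $z\in Q(p+q)$, let $F$ be the largest of $0$ and the numbers $p(A)-z(A)$ with $\zeta\in A$, $\xi\notin A$. Then $F\le\delta c_e$, and the move satisfies the constraints of these sets. It remains to check that $F\le z(A')-p(A')$ whenever $\xi\in A'$ and $\zeta\notin A'$. The right-hand side is nonnegative. Moreover, for $A$ as above, $q$ vanishes on $A\cup A'$ and on $A\cap A'$, so

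$$
p(A)+p(A')\le p(A\cup A')+p(A\cap A')\le z(A)+z(A').
$$

This proves the claim.

Finally, we impose $z_{i,0}\ge0$ by (F2), noting that $\{(i,0)\}$ is a lower set. ∎

Proposition 3 lets us check each inequality of $K_n$ separately, by comparison with any convenient winning state. A pull policy supplies such states.

**Proposition 4.** *(a) If $(y,r)$ is feasible in (4), then $K_n$ contains the state*

$$
z^*_{i,0}=\delta B+\sum_{e\in E^-(i)}(\tau_e+\delta)y_e,\qquad z^*_{i,j}=\delta r_i\quad(j\ge1).
$$

*(b) Let $z\in K_n$ and $\varepsilon>\gamma\delta$. If $a_i(k\delta)\ge\varepsilon+\sum_{j\le k}z_{i,j}$ for all $i$ and $0\le k\le n$, then $a$ is $T$-survivable.*

*Proof.* (a) Ship nothing in the first period. Afterwards ship $\delta g(d)$, where $d$ is the demand of the preceding period and $g(d)$ satisfies (5).

Consider node $i$ after $k\ge1$ periods, and at first count each shipment as received when it is sent. By (5), the production and demand of the first $k-1$ periods, together with the shipments that answer them, reduce its stock by at most $(k-1)\delta r_i$. The scheduled arrivals $k\delta r_i$ cover this. The demand of the last period removes at most $\delta B$.

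On each incoming link, the amount not yet received is at most $(\lambda_e-1)\delta y_e\le(\tau_e+\delta)y_e$. Hence $z^*_{i,0}$ covers all remaining losses. Omitting shipments that would be received after period $n$, as the game requires, can only increase the stock on hand.

(b) Set $u=\bar u$. In each period use $f_e=F_e/\delta$, where $F$ is a winning move. Report the average demand of that period to the game; it belongs to the closed convex set $\mathcal D$. This policy is causal.

By the choice of $\lambda_e$, each shipment has fully arrived by the time the game credits it. Thus $x_i(k\delta)\ge\varepsilon$ for all $k\le n$. Within a period, $x_i$ falls by at most $\delta B(1+|E|)\le\gamma\delta<\varepsilon$. ∎

### D. Necessary and sufficient conditions

For $S\subseteq V$, let $\Theta_S=\{\theta\in[0,T]^V:\theta_i=0\text{ for }i\notin S\}$.

**Theorem 1.** *For system (1)–(2), a profile $a$ is $T$-survivable if and only if*

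$$
\sum_{i\in S}a_i(\theta_i)>\Phi(\theta)\qquad\text{for all nonempty }S\subseteq V\text{ and all }\theta\in\Theta_S. \tag{6}
$$

*If (6) holds, a sampled-data policy suffices. If it fails, every causal policy has $T_{\rm exit}\le T$ for some demand $d^{v(t)}$ whose location $v(t)$ changes at most $N-1$ times.*

*Proof.* *Necessity.* Suppose (6) fails at $(S,\theta)$, and fix a causal policy. Let $w$ be the laminar maximizer of Proposition 1. Since $\vartheta(w)\le\theta$, it is supported on subsets of $S$. Since the $a_i$ are nondecreasing, $\sigma_0(S,w)\le0$.

We construct the demand while descending the tree of $w$ from $S$. Suppose that at time $t$ we have reached a member $C$ with $\sigma_t(C,w|_C)\le0$. Keep the shock at any one node of $C$ for a time $w_C$. If $C$ is not a singleton, Proposition 2 shows that the slacks of its children then have a nonpositive sum. Continue with a child whose slack is nonpositive. By causality, later choices do not alter the trajectory already constructed.

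After at most $N$ stages we complete the stage of a singleton $\{i\}$. This happens at time $\vartheta_i(w)\le T$, and the remaining slack is $x_i(\vartheta_i(w))\le0$.

*Sufficiency.* By compactness, all inequalities (6) hold with margin $(N+1)\varepsilon$ for some $\varepsilon>0$. Choose $n$ so that $\gamma\delta<\varepsilon$, and set

$$
z_{i,0}=a_i(0)-\varepsilon,\qquad z_{i,j}=a_i(j\delta)-a_i((j-1)\delta)\quad(j\ge1).
$$

Let $A$ be a nonempty lower set and $S=A^0$. Define $\theta\in\Theta_S$ by $\theta_i=\delta\max\{j:(i,j)\in A\}$ for $i\in S$. Apply Proposition 4(a) to an optimal solution of (4) for this $\theta$ with $y_e\le B$. The resulting $z^*$ belongs to $Q(p_n)$, so

$$
p_n(A)\le z^*(A)\le\Phi(\theta)+\gamma\delta\le\sum_{i\in S}a_i(\theta_i)-N\varepsilon\le z(A). \tag{7}
$$

By Proposition 3, $z\in K_n$. Proposition 4(b) completes the proof. ∎

The pull policy is used only to bound $p_n$, with a different $(y,r)$ for each inequality. The actual controller chooses, at each sampling instant, shipments that lead into $K_{m-1}$ for every demand. For $\Delta=0$ the worst demand is known beforehand, and (6) is a cut condition of the classical kind [6], [7].

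The theorem also identifies the states from which stockouts can be avoided forever, that is, the maximal robust controlled invariant set.

**Corollary 1.** *Some causal policy keeps $x(t)\ge0$ for all $t\ge0$ and all demands if and only if (6), with $\ge$ in place of $>$, holds for every $T$.*

*Proof.* For necessity, apply Theorem 1 to $a+\varepsilon$ and let $\varepsilon\to0$.

Conversely, Theorem 1 gives, for each integer $k\ge1$, a policy under which $a+1/k$ survives until time $k$. Its flows are bounded by $B$. Extend its controls by zero after time $k$. For each demand, take the weak* limit of these controls in $L^\infty$ along one fixed free ultrafilter on the integers. This preserves causality and the control bounds. Each $x_i(t)$ is weak*-continuous in the controls, so the limit trajectory is nonnegative. ∎

## IV. Inventory design

We first select inventory targets for given flow histories, and then compare them with what stress tests require.

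### A. Selection of inventory levels

Fix the histories, and hence the functions $\alpha_i$. The *reserve* of a set $S$ is

$$
R(S)=\max_{\theta\in\Theta_S}\Big[\Phi(\theta)-\sum_i\alpha_i(\theta_i)\Big]. \tag{8}
$$

With nothing in transit, $R(S)=\Phi(T\mathbf 1_S)$.

**Theorem 2.** *Consider system (1)–(2) with fixed histories.*

*(a) The inventories $x_0=x(0)$ are $T$-survivable if and only if $x_0(S)>R(S)$ for every nonempty $S$.*

*(b) The function $R$ is nondecreasing and supermodular, with $R(\varnothing)=0$. Thus the closure $Q(R)$ of the survivable set is a contrapolymatroid, and all its minimal points have the same total $R(V)$.*

*(c) For rational data and piecewise constant histories, one can decide $T$-survivability in polynomial time. One can also minimize $\sum_ih_ix_{0,i}^2$ over $Q(R)$ in polynomial time, for rational $h_i>0$.*

*Proof.* Statement (a) restates Theorem 1.

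(b) We first show that

$$
\Phi(\theta)+\Phi(\theta')\le\Phi(\theta\vee\theta')+\Phi(\theta\wedge\theta')\qquad(\theta,\theta'\in[0,T]^V), \tag{9}
$$

where $\vee$ and $\wedge$ are the componentwise maximum and minimum. By Proposition 3 and (F2), the nonnegative vectors of $K_n$ form a set $Q(p)$ with $p$ finite and supermodular. For $\theta$ on the grid of step $\delta$, let $A_\theta=\{(i,j):j\delta\le\theta_i\}$. Since $z^*\ge0$, we have $p(A_\theta)\le\Phi(\theta)+\gamma\delta$, as in (7).

Conversely, let $z\in Q(p)$ and $\varepsilon>\gamma\delta$. Interpolating the values $\varepsilon+\sum_{j\le k}z_{i,j}$ linearly gives a profile, which is survivable by Proposition 4(b). Theorem 1 yields $z(A_\theta)+N\varepsilon>\Phi(\theta)$. With (F1), we conclude that

$$
|p(A_\theta)-\Phi(\theta)|\le N\gamma\delta .
$$

The map $\theta\mapsto A_\theta$ takes $\vee$ and $\wedge$ to union and intersection. Rounding $\theta$ and $\theta'$ to the grid and letting $n\to\infty$ proves (9).

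Subtracting a separable function preserves (9). If $\theta\in\Theta_S$ and $\theta'\in\Theta_{S'}$, then $\theta\vee\theta'\in\Theta_{S\cup S'}$ and $\theta\wedge\theta'\in\Theta_{S\cap S'}$. Applying this to maximizers in (8) shows that $R$ is supermodular. Monotonicity and $R(\varnothing)=0$ are immediate from (8), and the last claim is (F1).

(c) Each $\alpha_i$ is piecewise linear. For each $i\in S$, choose the index $k_i$ of one of its linear pieces. Let $G(k)$ be the maximum in (8) over the corresponding box. By dualizing the formulation based on (5), $G(k)$ is the value of a linear program of polynomial size.

The argument in (b) shows that $G$ is supermodular on the product of the ordered index sets. A supermodular function on such a lattice can be maximized in polynomial time from a value oracle [13]. This evaluates $R(S)$.

The test in (a) then takes $N$ submodular minimizations, one for each node forced into $S$. Since $Q(R)\subseteq\mathbb R^V_{\ge0}$, the quadratic cost is minimized on the face $x_0(V)=R(V)$. Fujishige's algorithm [14] finds this minimum with polynomially many submodular minimizations. ∎

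Adding any positive margin to the minimizer gives a survivable target. By (b), holding costs determine where the reserve is kept but have no effect on its total.

The reserve has a simple form when nothing is in transit, the links are uncapacitated, and $\bar u=\bar d$. Then $b(C)=\Delta$ for all nonempty $C$, and (4) is Edmonds' arborescence program [15]. Thus $R(V)$ is $\Delta$ times the length of a shortest spanning arborescence, rooted at an extra node joined to every node by a link of length $T$. If also every link has a reverse link with the same delay, the greedy algorithm for spanning trees gives

$$
R(S)=\Delta\int_0^T\kappa_S(s)\,\mathrm ds. \tag{10}
$$

Here $\kappa_S(s)$ counts the connected components contained in $S$ of the graph formed by the links of delay at most $s$. This set function is known in cost sharing as the optimistic spanning tree game [16].

### B. Inventory levels from stress tests

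A profile *passes the stress test at $v$* if some controls achieve $T_{\rm exit}>T$ under the constant demand $d^v$, known in advance.

**Theorem 3.** *Let $\rho_N=1+\frac12\log_2N$. For system (1)–(2), if $a$ passes the stress tests at all $N$ nodes, then $\rho_Na$ is $T$-survivable. If $N$ is a power of two, no smaller factor has this property for all networks with $N$ nodes.*

*Proof.* Fix a nonempty $S$ and $\theta\in\Theta_S$, and let $w$ be the laminar maximizer of Proposition 1. Give each $C\subseteq S$ the mass $\mu(C)=\sum_{i\in C}a_i(\theta_i)$. Nonempty sets have positive mass, because the tests are passed. By Theorem 1, it suffices to show that $J(w)<\rho_N\mu(S)$.

In the tree of $w$, join each member other than a singleton to one child of largest mass. As in the heavy-path decomposition [17], this partitions the tree into chains, each ending at a singleton. For a chain $P$, let $w^P$ be the restriction of $w$ to $P$, and let $C_P$ be its largest member.

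Suppose $P$ ends at $\{v\}$, and follow a trajectory that passes the test at $v$. Every member of $P$ contains $v$, so Proposition 2(b) applies to each in turn. Passing to the next member discards nodes with positive stock, which lowers the slack. Hence

$$
\sigma_0(C_P,w^P)\ge x_v(\vartheta_v(w^P))>0,
$$

and so $J(w^P)<\mu(C_P)$.

The function $s\mapsto(s-\tau_e)^+$ is superadditive on $s\ge0$. Therefore

$$
J(w)\le\sum_PJ(w^P)<\sum_P\mu(C_P)=\mu(S)+\sum_C\mu(C)(1-\max\pi_C). \tag{11}
$$

The last sum is over members that are not singletons, and $\pi_C$ is the vector of the fractions of $\mu(C)$ held by the children of $C$.

Let $H$ denote entropy in bits. Every probability vector satisfies $1-\max\pi\le\frac12H(\pi)$ [18]. Indeed, put $q=\max\pi$. For $q\le\frac12$, we have $H(\pi)\ge-\log_2q\ge2(1-q)$. For $q\ge\frac12$, concavity gives $H(\pi)\ge H(q,1-q)\ge2(1-q)$.

By the chain rule for entropy, $\sum_C\mu(C)H(\pi_C)$ equals $\mu(S)$ times the entropy of the normalized masses of the singletons. This is at most $\mu(S)\log_2N$. Thus (11) gives $J(w)<\rho_N\mu(S)$.

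For sharpness, let $N=2^k$ and take the leaves of a complete binary tree as nodes. If the lowest common ancestor of two leaves has height $l$, join them in both directions by uncapacitated links of delay $2^{l-1}$. Set $\bar u=\bar d=0$, $\Delta=1$, $T=N$, and $a_i\equiv1+\varepsilon$.

In the test at $v$, one unit of its own stock covers $[0,1]$. For $l=1,\dots,k$, the $2^{l-1}$ nodes at delay $2^{l-1}$ send one unit each, at total rate one from time zero. These shipments cover $[2^{l-1},2^l]$, so all tests are passed.

On the other hand, $\kappa_V=N$ on $[0,1)$ and $\kappa_V=N2^{-l}$ on $[2^{l-1},2^l)$. By (10), $R(V)=N(1+k/2)=N\rho_N$. Hence $\rho a$ is survivable only if $\rho(1+\varepsilon)>\rho_N$. Letting $\varepsilon\to0$ completes the proof. ∎

The error in survival time can be much larger than the error in stock. In this example, with $N\ge2$ and $\varepsilon\le\frac12$, every stress test reports a survival time above $N$. Yet (10) shows that the profile is not even $(1+2\varepsilon)$-survivable.

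## V. Scope of the assumptions

### A. Release limits

Suppose, as in [5], that outflows must also satisfy $f(E^+(i))\le\beta_ix_i$. Condition (6) remains necessary. It becomes sufficient once each node holds the additional stock

$$
\beta_i^{-1}\sum_{e\in E^+(i)}\min\{c_e,B\},
$$

because the policy of Theorem 1 never uses this stock and satisfies $f_e\le\min\{c_e,B\}$. This correction does not depend on $T$.

### B. Unequal exposure

Suppose now that node $i$ has its own shock size $\Delta_i\ge0$, where $\Delta_i=0$ models a warehouse without customers. Redefine $d^v=\bar d+\Delta_v\mathbf 1_v$, and let $\mathcal D$ consist of the nonnegative vectors dominated by a convex combination of the $d^v$. Define $\Phi$ by (4), with

$$
b(C)=\max_{i\in C}\Delta_i+\bar d(C)-\bar u(C).
$$

Identity (3) may now fail, and so may Theorem 3. Take $k^2$ retailers with $\Delta_i=1$ and two unexposed warehouses, with $\bar u=\bar d=0$ and $T=k$. The first warehouse holds one unit and has uncapacitated links of zero delay to all retailers. The second holds $k-1$ units and has such links of delay one. With an arbitrarily small extra stock at every node, all tests are passed.

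Multiply this stock by $\rho$, neglecting the small extra. At each time $0,\dots,k-1$, some retailer has at most $\rho/k$ on hand or inbound. A shock of unit duration there forces the first warehouse to ship at least $1-\rho/k$. Survival therefore requires $k-\rho\le\rho$, that is, $\rho\ge\frac12\sqrt{N-2}$.

When all links can be used in both directions, (4) still determines the total stock within a factor of two.

**Proposition 5.** *Allow arbitrary $\Delta_i\ge0$. Suppose that the links come in opposite pairs $e,\bar e$ with equal delay and capacity, that $\bar d\le\bar u$, and that nothing is in transit. Then the infimum of $x_0(V)$ over $T$-survivable inventories lies between $\frac12\Phi(T\mathbf 1_V)$ and $\Phi(T\mathbf 1_V)$.*

*Proof.* Propositions 2 and 4 do not use (3). They remain valid with $B=\max_i\Delta_i+\bar d(V)$, provided the shock in $C$ is placed at a node of largest $\Delta_i$. Proposition 4, applied to the constant profile $a_i=\varepsilon+\sum_jz^*_{i,j}$ with $\delta,\varepsilon\to0$, gives the upper bound.

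Let $\Psi$ be the value of (4) at $\theta=T\mathbf 1_V$ when $y_e=y_{\bar e}$ is imposed and each pair is charged only once. Then $\Phi(T\mathbf 1_V)\le2\Psi$. By duality, $\Psi$ is the maximum, over $w\ge0$ with $\vartheta(w)\le T\mathbf 1_V$, of

$$
\sum_Cw_Cb(C)-\sum_{\{e,\bar e\}}c_e\big(\ell_e(w)+\ell_{\bar e}(w)-\tau_e\big)^+ .
$$

This expression is at most $J(w)$. Choose a maximizer that first minimizes $\sum_C w_C|C|$ and then maximizes $\sum_C w_C|C|^2$.

Suppose two sets $C,C'$ of positive weight intersect and are not nested. If either attains its largest $\Delta_i$ in $C\cap C'$, move weight to $C\cap C'$ and $C\cup C'$. Otherwise move it to $C\setminus C'$ and $C'\setminus C$. Neither move lowers $\sum_C w_Cb(C)$, the second because $\bar d\le\bar u$. Neither raises any $\vartheta_i$ or $\ell_e+\ell_{\bar e}$. Each contradicts the choice of $w$.

Thus $w$ is laminar. The descent in the proof of Theorem 1 now shows that survival requires $x_0(V)>J(w)\ge\Psi$. ∎

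## VI. Conclusions

For networks with fixed delays and capacities, we determined all states that survive a shock of bounded total rate moving freely among the nodes. The conditions come from one static linear program, whose dual solutions describe the worst shocks. They make inventory selection a submodular problem, and they bound the shortfall of stress tests by the factor $1+\frac12\log_2N$. Exact conditions remain open for general networks with stock-dependent release limits or unequally exposed nodes.
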